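# How Far Can Tiers Lower the Cost of Learning New Products? A Tight Bound for the Sequential Multinomial Logit Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential multinomial logit (SMNL) bandit of Cao and Sun, products are shown in tiers and every new product must be observed for $M$ epochs, even if it is unprofitable. We study the worst-case cost of this requirement when there are $W$ tiers and no product is shown twice. Suppose the optimal offering earns $R^*$ and makes no sale with probability at least $q$. We show that a new product with valuation $v$ and profit $r$ costs at most $Mv(R^*/\Gamma-r)_+$, where
$$\Gamma=1+(W-1)^2\,\frac{q}{1-q}\,\frac{v}{1+v}.$$
A learning algorithm that merges adjacent tiers in rotation attains this cost with unknown valuations and arbitrary launch dates. We then construct catalogs on which no policy does better, even one that knows all valuations. The factor $\Gamma$ is exactly optimal whenever $\Gamma\ge W$. For $q\ge1/2$, it is also exactly optimal with two tiers, and optimal within a factor of two with any number of tiers. The same method shows that tier $W+1$ multiplies the optimal profit by at most $1+1/W^2$, and that this is tight.

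## 1 Introduction

A seller who wants to know how a new product sells has to show it, and each sale of a low-margin newcomer may displace a better one. Cao and Sun (2019) modelled this conflict by the SMNL bandit. Customers inspect tiers in order, products are launched during the horizon, and a *minimum learning criterion* requires $M$ epochs of data on each new product. Their algorithm appends unprofitable new products to the last tier. With $K$ products and $T$ customers, its regret is at most
$$C\sqrt{KT\log(KT)}+CK\log^2(KT)+M\sum_i v_i(r_{\max}-r_i). \tag{1.1}$$

The last term is the cost of the criterion, and it dominates when high accuracy is required. It does not decrease with the number of tiers, although a main message of that paper is that tiers make new products less risky. How small can any policy make this term?

Appending to the last tier can be arbitrarily more expensive than necessary. It is often better to merge two existing tiers and give the new product a tier of its own. The best merge depends on the unknown valuations, but the seller can cycle through all of them and let the sales decide when to move on. A full cycle forgoes exactly the expected profit of one customer, and yields on the order of $W^2$ sales of the new product.

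There are three main results.

1. **A lower bound for every policy.** In the ranges stated in the abstract, $r_{\max}$ in (1.1) cannot be replaced by anything smaller than $R^*/\Gamma$ (Theorems 4.5 and 6.1).
2. **A matching algorithm.** It can be replaced by $R^*/\Gamma$, with no change in the order of the other two terms (Theorem 6.2).
3. **The exact value of a tier.** Cao and Sun also observe that tiers raise profit. The supremum of the profit ratio between $W+1$ and $W$ tiers is $1+1/W^2$ (Theorem 4.6).

## 2 Literature review

One line of related work concerns tiered assortments. The closest paper is Cao and Sun (2019), whose Theorem 6.2 compares placing a new product on the first and on the second tier, and whose Theorem 6.3 is (1.1). Our comparisons refer to its arXiv version. Cao and Sun (2024) treat no-duplication and capacity constraints explicitly. Liu, Ma and Topaloglu (2020) prove that the offline problem without duplication is NP-hard, and they and Feldman and Segev (2022) give approximation schemes. We know of no earlier tight bound on the cost of forced exposure as a function of the number of tiers.

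A second line concerns the cost of exposure within a single tier. Barré et al. (2023) quantify the loss from visibility constraints. Zuo and Qin (2025) characterize the trade-off between regret and estimation error. Baek, Dinev and Lykouris (2026) find optimal exploration policies under a capacity constraint when one purchase reveals a product's quality. Merging tiers has no counterpart in these models.

The third line is the MNL bandit, from which we borrow statistical tools. Epochs and geometric estimators come from Agrawal et al. (2019). Estimation without holding the assortment fixed appears in Saha and Gaillard (2024), and updating only when a count doubles appears in Dong et al. (2020). For one tier and a fixed catalog, Chen, Wang and Zhou (2018) prove that the minimax regret is $\Theta(\sqrt T)$. Our subject is the third term of (1.1), and we do not claim that the first two are optimal.

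## 3 Problem formulation

### 3.1 Customer's behavior

Product $i$ has a known profit $r_i\in[0,1]$ and a valuation $v_i\in(0,1]$. Write $v(S)=\sum_{i\in S}v_i$. An *offering* $\mathbf S=(S_1,\dots,S_W)$ consists of $W\ge2$ disjoint, possibly empty, sets of products. Any product may go in any tier.

A customer who reaches tier $k$ buys $i\in S_k$ with probability $v_i/(1+v(S_k))$, and otherwise *passes* the tier. She passes tiers $1,\dots,k$ with probability
$$Q_k=\prod_{j\le k}(1+v(S_j))^{-1},\qquad Q_0=1.$$
Put $e_i(\mathbf S)=Q_k$ for $i\in S_k$, and $e_i(\mathbf S)=0$ if $i$ is not offered. Product $i$ is bought with probability $p_i(\mathbf S)=v_ie_i(\mathbf S)$, and nothing is bought with probability $p_0(\mathbf S)=Q_W$. The expected profit is $R(\mathbf S)=\sum_i r_ip_i(\mathbf S)$.

The expected profit $\theta_k$ of $(S_k,\dots,S_W)$ satisfies $\theta_{W+1}=0$ and
$$\theta_k-\theta_{k+1}=\sum_{i\in S_k}v_i(r_i-\theta_k). \tag{3.1}$$

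Disjointness agrees with Example 1 of Cao and Sun (2019), whose optimum would be beaten by repeating a product. Their formal program does not forbid repeats, and Proposition 4.7 settles that reading as well.

### 3.2 Seller's problem

Launch dates are fixed but unknown to the seller, and there are $K$ products in all. Let $R_t^*$ be the optimal profit from the products launched by time $t$, and let $R^*=R_T^*$. If customer $t$ sees $\mathbf S^t$, the regret is
$$\mathrm{Reg}=E\sum_{t\le T}\big(R_t^*-R(\mathbf S^t)\big).$$

An *epoch* of product $i$ ends whenever a customer passes the tier containing $i$. If $N_i$ epochs are completed by time $T$, then
$$E\sum_t p_i(\mathbf S^t)=v_iE[N_i]. \tag{3.2}$$
The minimum learning criterion gives each new product $m$ a quota of $M_m$ epochs. The product is *pending* from its launch until the quota is met. Cao and Sun take $M_m=M$; we also allow the quota to depend on the product's past sales.

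An instance has *floor* $q\in[0,1)$ if, at every time, some optimal offering has $p_0\ge q$. Finally, define
$$\Gamma(q,\sigma)=1+(W-1)^2\frac{\sigma q}{1-q},\qquad \sigma_m=\frac{v_m}{1+v_m}.$$

## 4 Characteristics of the cheapest way to offer a new product

By (3.2), the quantity to minimize is the profit lost per sale of the new product.

**Example 1.** Take two tiers, two existing products with profit 1 and valuation $w$, and a new product $m$ with profit 0 and valuation $u$. The optimal offering is $(\{1\},\{2\})$. Appending $m$ to the second tier loses $w/(1+w)$ per sale of $m$. The offering $(\{1,2\},\{m\})$ loses only
$$\Big(\frac{w}{1+w}\Big)^2\frac{1+u}{u}$$
per sale. The ratio of these costs is unbounded as $w\to0$.

### 4.1 Merging tiers in rotation

**Definition 4.1 (Rotation).** Let $H$ be a set of products outside $\mathbf S$, and put $S_{W+1}=H$. For $1\le k\le W$, obtain $\mathbf S^{[k]}$ from $(S_1,\dots,S_{W+1})$ by merging $S_k$ and $S_{k+1}$. Let $g_k$ and $s_k$ be the probabilities that $\mathbf S^{[k]}$ sells from $S_{k+1}$ and from $H$, respectively.

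The *rotation* keeps a pointer, initially at 1. At position $k$ it offers $\mathbf S^{[k]}$ until a product of $S_{k+1}$ is sold, and then advances. Advancing from position $W$ returns the pointer to 1 and completes a *cycle*.

**Lemma 4.2.** *Let $\tilde\theta_j$ be the values (3.1) of $\mathbf S$ under any nonnegative valuations $\tilde{\mathbf v}$. With probabilities computed under $\mathbf v$,*
$$\tilde\theta_1-\sum_{i\in\mathbf S}r_ip_i(\mathbf S^{[k]})=g_k(\tilde\theta_k-\tilde\theta_{k+1})+\sum_{j\le W}\sum_{i\in S_j}e_i(\mathbf S^{[k]})(\tilde v_i-v_i)(r_i-\tilde\theta_j).$$

*Proof.* Let $f_j$ be the probability of passing the tier of $\mathbf S^{[k]}$ that contains $S_j$, with $f_0=1$. Then $f_k=f_{k+1}$ and $g_k=f_kv(S_{k+1})$, so
$$f_{j-1}-(1+v(S_j))f_j=g_k\big(1\{j=k\}-1\{j=k+1\}\big).$$
Multiply by $\tilde\theta_j$ and sum over $j\le W$ to get
$$\tilde\theta_1-\sum_{j\le W}f_j\big(\tilde\theta_j-\tilde\theta_{j+1}+v(S_j)\tilde\theta_j\big)=g_k(\tilde\theta_k-\tilde\theta_{k+1}).$$
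By (3.1), the bracket multiplying $f_j$ equals $\sum_{i\in S_j}[v_ir_i+(\tilde v_i-v_i)(r_i-\tilde\theta_j)]$. ∎

Take $\tilde{\mathbf v}=\mathbf v$ and ignore the income from $H$. Position $k$ lasts $1/g_k$ customers on average, so it loses $\theta_k-\theta_{k+1}$ relative to $\mathbf S$. A whole cycle therefore loses $R(\mathbf S)$. The next lemma counts the sales from $H$ obtained in return.

**Lemma 4.3.** *Suppose $S_2,\dots,S_W,H$ are nonempty. Let $P_j$ be the probability that $\mathbf S$ sells from $S_j$, and put*
$$q'=p_0(\mathbf S),\qquad \sigma=\frac{v(H)}{1+v(H)},\qquad P_{W+1}=\sigma q'.$$
*Then*
$$\sum_{k=1}^W\frac{s_k}{g_k}\ge\Gamma(q',\sigma),\qquad \frac1{q'}+\sum_{k=1}^W\frac1{g_k}=1+\sum_{j=2}^{W+1}\frac1{P_j}. \tag{4.1}$$
*Moreover, for every $q\in[0,1)$,*
$$\sum_{k=1}^W\frac{1}{g_k}\Big(\frac{s_k}{\Gamma(q,\sigma)}+(q-q')_+\Big)\ge1. \tag{4.2}$$

*Proof.* By Cauchy–Schwarz, $Z:=\sum_{j=2}^W1/P_j\ge Z_0:=(W-1)^2/(1-q')$.

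For $k<W$, we have $g_k=f_{k+1}v(S_{k+1})$ and $s_k=f_{k+1}\sigma q'/Q_{k+1}$. Hence $s_k/g_k=\sigma q'/P_{k+1}$. Since $s_W=g_W$, the first sum equals $1+\sigma q'Z\ge\Gamma(q',\sigma)$.

Next,
$$\frac1{g_k}=\frac{1+v(S_k)+v(S_{k+1})}{Q_{k-1}v(S_{k+1})}=\frac1{P_{k+1}}+\frac1{Q_{k-1}}-\frac1{Q_k}.$$
Summing gives the identity in (4.1). In particular, $\sum_k1/g_k\ge Z_0$.

Inequality (4.2) is immediate when $q'\ge q$. Otherwise, use $\Gamma(q,\sigma)\ge\sigma/(1-q)$ to obtain
$$1-\frac{\Gamma(q',\sigma)}{\Gamma(q,\sigma)}=\frac{\sigma(q-q')Z_0}{(1-q)\Gamma(q,\sigma)}\le(q-q')\sum_k\frac1{g_k}.\qquad∎$$

**Proposition 4.4.** *Let $p_0(\mathbf S)\ge q$ with $q<1$, let $H$ be nonempty, and put $\sigma=v(H)/(1+v(H))$. Some $k$ satisfies*
$$R(\mathbf S)-R(\mathbf S^{[k]})\le\sum_{m\in H}\Big(\frac{R(\mathbf S)}{\Gamma(q,\sigma)}-r_m\Big)p_m(\mathbf S^{[k]}).$$

*Proof.* By Lemma 4.2, we need $g_k(\theta_k-\theta_{k+1})\le\theta_1s_k/\Gamma(q,\sigma)$. If some $g_k=0$, take that $k$. Otherwise (4.1) gives
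$$\sum_k(\theta_k-\theta_{k+1})=\theta_1\le\frac{\theta_1}{\Gamma(q,\sigma)}\sum_k\frac{s_k}{g_k},$$
so the required inequality holds for at least one $k$. ∎

### 4.2 A catalog on which nothing is cheaper

Proposition 4.4 considers only $W$ offerings. The next theorem shows that the exponentially many others do not improve the worst case.

**Theorem 4.5.** *Let $q\in(0,1)$, $\sigma\in(0,1]$, $\eta>0$ and $\Gamma=\Gamma(q,\sigma)$. Assume $\Gamma\ge W$ or $q\ge1/2$. There are $W$ existing products, an offering $\mathbf S^\circ$ of them with $p_0(\mathbf S^\circ)=q$, and a number $\rho\in(0,1]$ with*
$$\rho\ge\begin{cases}(1-\eta)R(\mathbf S^\circ)/\Gamma,&\text{if }W=2\text{ or }\Gamma\ge W,\\ R(\mathbf S^\circ)/(2\Gamma),&\text{otherwise,}\end{cases}$$
*such that the following holds. After adding any set $H$ of new products with $\prod_{m\in H}(1+v_m)^{-1}\ge1-\sigma$, every offering $\mathbf S$ satisfies*
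$$R(\mathbf S^\circ)-R(\mathbf S)\ge\sum_{m\in H}(\rho-r_m)p_m(\mathbf S). \tag{4.3}$$

*Proof.* We work in units where $\rho=1$, and divide all profits by the largest one at the end. Inequality (4.3) says that $\mathbf S^\circ$ is optimal when every new product has profit 1, so we give them that profit.

*Step 1: the catalog.* Take $0<P_1\le\dots\le P_W$ with sum $1-q$, to be specified in Step 4. Put $P_{W+1}=\sigma q$ and $Q_k=1-P_1-\dots-P_k$ for $k\le W+1$. For $k\le W$, define
$$v_k=\frac{P_k}{Q_k},\qquad a_k=\frac{\sigma q}{P_{k+1}},\qquad r_k=\sum_{j=k}^Wa_j+\frac{a_k}{v_k}+b\,1\{k<W\}.$$
Here $b=0$ if $P_W\le\sigma q$, and $b=1/v_W$ otherwise.

The $v_k$ increase, $a_1\ge\dots\ge a_{W-1}$, and $a_W=1$. Either $a_{W-1}\ge1$ or $b=1/v_W$, so
$$r_1\ge\dots\ge r_W=1+1/v_W.$$
Let $\mathbf S^\circ=(\{1\},\dots,\{W\})$. It sells product $k$ with probability $P_k$. Without the term $b$, equation (3.1) is solved by $\theta_k=\sum_{j\ge k}a_j$. Therefore
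$$R(\mathbf S^\circ)=1+\sigma q\sum_{j=2}^W\frac1{P_j}+b(1-Q_{W-1}). \tag{4.4}$$

*Step 2: decomposition by profit level.* This device is familiar from the analysis of revenue-ordered assortments (Berbeglia and Joret, 2016). Put $r_{W+1}=1$, $r_{W+2}=0$ and $d_j=r_j-r_{j+1}\ge0$. Let $L_j=\{1,\dots,j\}$ for $j\le W$, and let $L_{W+1}$ contain all products.

Let $G_j$ be the probability that $\mathbf S$ sells nothing from $L_j$. Then $R(\mathbf S)=\sum_jd_j(1-G_j)$. For $\mathbf S^\circ$, we have $G_j=Q_j$ when $j\le W$, and $G_{W+1}=Q_{W+1}+\sigma q$. We must therefore prove
$$D(\mathbf S):=\sum_{j=1}^{W+1}d_j(G_j-Q_j)\ge\sigma q. \tag{4.5}$$

Let $\lambda(x,z)=xz/(1+x+z)$, which is increasing in $z$ and at most $x$. Put $\lambda_k=\lambda(v_k,v_{k+1})$ for $k<W$, and $\Phi_k=\sum_{j=k}^{W+1}d_jQ_j$. Without the term $b$, summation by parts gives
$$\Phi_k=Q_k(r_k-\theta_{k+1})-\sigma q=Q_ka_k(1+1/v_k)-\sigma q.$$
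For $k<W$ we have $Q_ka_k=\sigma q(1+1/v_{k+1})$. The term $b$ changes only $d_{W-1}$. Hence
$$\Phi_k=\frac{\sigma q}{\lambda_k}+bQ_{W-1}\quad(k<W),\qquad \frac q{v_W}\le\Phi_W\le\frac{Q_{W-1}}{v_W}. \tag{4.6}$$

Order the products as $1,\dots,W$, followed by the new ones. For an offered product $i$, let $z_i$ be the total valuation of the products in its tier that come later in this order. Let each tier make an independent MNL draw, with the customer buying the first product drawn. Then $G_j$ is at least the probability that no tier draws from $L_j$. Telescoping within each tier gives
$$G_j\ge\prod_{i\in L_j\text{ offered}}\frac{1+z_i}{1+z_i+v_i}=\prod_{i\in L_j\text{ offered}}\frac{1+\lambda(v_i,z_i)}{1+v_i}\ge Q_j. \tag{4.7}$$
For $j=W+1$, the last step uses the assumption on $H$. Thus every term of $D(\mathbf S)$ is nonnegative.

*Step 3: proof of (4.5).* First suppose that some existing product $k$ is missing, or shares a tier with an existing product of larger index.

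- If $k<W$, then (4.7) gives $G_j\ge(1+\lambda_k)Q_j$ for all $j\ge k$. So $D\ge\lambda_k\Phi_k\ge\sigma q$.
- If $k=W$, it is missing, and likewise $D\ge v_W\Phi_W\ge q$.

Otherwise each tier contains exactly one existing product. Let $k$ be the one in the last tier.

Suppose $k<W$ and $b>0$. Product $k$ is bought only if its tier draws it and the tier of product $W$ is passed. For $k\le j<W$, these two tiers contain no other member of $L_j$. By independence,
$$G_j\ge Q_j(1+v_k)\Big(1-\frac{v_k}{(1+v_k)(1+v_W)}\Big)=Q_j\Big(1+\frac{v_kv_W}{1+v_W}\Big)\ge Q_j(1+\lambda_k).$$
So $D\ge\lambda_k(\Phi_k-\Phi_W)\ge\sigma q$, by (4.6) and $b=1/v_W$.

Suppose instead that $k=W$ or $b=0$. Then $a_k\ge1$, so $v_k(r_k-1)\ge1$. Since $p_k(\mathbf S)=v_kp_0(\mathbf S)$,
$$R(\mathbf S)-1=\sum_{i\le W,\ i\ne k}(r_i-1)p_i(\mathbf S)+\big(v_k(r_k-1)-1\big)p_0(\mathbf S).$$
All coefficients are nonnegative, and deleting the new products lowers none of these probabilities. We may therefore assume that no new product is offered. Then $G_{W+1}=q$, and the last term of $D$ alone equals $\sigma q$.

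*Step 4: choice of the $P_j$.* If $W=2$ or $\Gamma\ge W$, take $P_1=\delta$ and $P_j=(1-q-\delta)/(W-1)$ for $2\le j\le W$. When $\Gamma\ge W$, we have $P_W\le\sigma q$ and $b=0$. When $W=2$, the last term of (4.4) is at most $\delta q/P_2$. In both cases $R(\mathbf S^\circ)\to\Gamma$ as $\delta\to0$.

Otherwise take $P_W=(1-q)/2$ and $P_j=(1-q)/(2W-2)$ for $j<W$. Then $\sum_{j=2}^W1/P_j\le2(W-1)^2/(1-q)$ and $b(1-Q_{W-1})\le q$. So $R(\mathbf S^\circ)\le2\Gamma$.

Finally, every existing valuation is at most $v_W=P_W/q$. This is at most 1 when $\Gamma\ge W$ or $q\ge1/2$, which is the only use of that assumption. ∎

### 4.3 The value of one more tier

Let $\mathrm{OPT}_W$ be the optimal profit of a catalog with $W$ tiers.

**Theorem 4.6.** *For every $W\ge1$, the supremum of $\mathrm{OPT}_{W+1}/\mathrm{OPT}_W$ over all catalogs is $1+1/W^2$.*

*Proof.* Let $(S_1,\dots,S_W,H)$ be optimal for $W+1$ tiers, with values $\theta_1,\dots,\theta_{W+1}$. Put $\mathbf S=(S_1,\dots,S_W)$ and $\Delta=\theta_1-\mathrm{OPT}_W$. If a tier is empty, then $\Delta=0$.

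Otherwise apply Lemma 4.2 to the $(W+1)$-tier offering, with no added products. It gives $\theta_1-R(\mathbf S^{[k]})=g_k(\theta_k-\theta_{k+1})$ for $k\le W$. Also $\theta_1-R(\mathbf S)=q'\theta_{W+1}$, where $q'=p_0(\mathbf S)$. Each of these differences is at least $\Delta$. The identity in (4.1), which also holds for $W=1$, now gives
$$\theta_1\ge\Delta\Big(\frac1{q'}+\sum_k\frac1{g_k}\Big)=\Delta\Big(1+\sum_{j=2}^{W+1}\frac1{P_j}\Big)\ge\Delta(1+W^2).$$
This is the upper bound.

For $W\ge2$, apply Theorem 4.5 with $q=1/W$ and $\sigma=1$, so that $\Gamma=W$. Add $n$ products of valuation 1 and profit $\rho$. Then $\mathrm{OPT}_W=R(\mathbf S^\circ)$. Placing the added products in an extra tier gains
$$\rho q\frac n{n+1}\ge(1-\eta)\frac{n}{n+1}\frac{R(\mathbf S^\circ)}{W^2}.$$
For $W=1$, take one product of profit 1 and valuation $\delta$, and $n$ products of profit $\delta/(1+\delta)$ and valuation 1. The ratio tends to 2 as $n\to\infty$ and $\delta\to0$. ∎

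### 4.4 When products may be repeated

**Proposition 4.7.** *Suppose tier $k$ may be any subset of a candidate set $X_k$, with repeats allowed. Let $\theta_k^*$ be the optimal profit of tiers $k,\dots,W$. Every offering satisfies*
$$\theta_1^*-R(\mathbf S)\ge\sum_i(\theta_W^*-r_i)_+\,p_i(\mathbf S).$$

*Proof.* Backward induction gives $\theta_k^*-\theta_{k+1}^*=\sum_{i\in X_k}v_i(r_i-\theta_k^*)_+\ge0$. Using $Q_{k-1}=(1+v(S_k))Q_k$,
$$\theta_1^*-R(\mathbf S)=\sum_kQ_k\Big[\theta_k^*-\theta_{k+1}^*-\sum_{i\in S_k}v_i(r_i-\theta_k^*)\Big]\ge\sum_kQ_k\sum_{i\in S_k}v_i(\theta_k^*-r_i)_+.$$
Now use $\theta_k^*\ge\theta_W^*$. ∎

Appending an unprofitable product $m$ to the last tier costs exactly $\theta_W^*-r_m$ per sale. So, with repeats or with disjoint candidate sets, the rule of Cao and Sun cannot be improved. With repeats and a common candidate set, $\theta_W^*=\mathrm{OPT}_1$, and a seller with many tiers pays the same per sale as a seller with one.

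## 5 Learning product valuations

We return to the model of Section 3, now with unknown valuations.

### 5.1 Estimator

Let $\bar v_{i,n}$ be the mean number of sales of $i$ in its first $n$ epochs. For the analysis, extend the data beyond the horizon by independent samples.

**Lemma 5.1.** *We have $E\bar v_{i,n}=v_i$ and, for $x>0$,*
$$P(|\bar v_{i,n}-v_i|\ge x)\le2\exp\Big(-\frac{nx^2}{12(v_i+x)}\Big). \tag{5.1}$$
*Consequently, for $\beta>0$, with probability at least $1-2e^{-n\beta/12}$,*
$$|\bar v_{i,n}-v_i|\le\sqrt{\beta\bar v_{i,n}}+2\beta\le\sqrt{\beta v_i}+3\beta. \tag{5.2}$$

*Proof.* Condition on the past and on the event that the customer either buys $i$ or passes its tier. Whatever the offering, she buys $i$ with probability $v_i/(1+v_i)$. The sales per epoch are therefore i.i.d. geometric with mean $v_i$.

Their Chernoff exponent $I$ satisfies $I(v_i)=I'(v_i)=0$ and $I''(y)=1/(y(1+y))$. Thus $I(v_i\pm x)\ge x^2/(6(v_i+x))$ for $x\le1$. For $x>1$, convexity gives $I(v_i+x)\ge x/12$. This proves (5.1).

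With the stated probability, $x=|\bar v_{i,n}-v_i|$ satisfies $x^2\le\beta(v_i+x)\le\beta(\bar v_{i,n}+2x)$. These inequalities imply $\sqrt{\bar v_{i,n}}\le\sqrt{v_i}+\sqrt\beta$ and $x\le\sqrt{\beta\bar v_{i,n}}+2\beta$. ∎

### 5.2 Learning algorithm

Put $\Lambda=2\log(2KT)$. If product $i$ has completed an epoch, let $n$ be the largest power of two not exceeding its epoch count. With $\beta=12\Lambda/n$, set
$$I_i=\{y\in[0,1]:|y-\bar v_{i,n}|\le\sqrt{\beta\bar v_{i,n}}+2\beta\}.$$
If it has completed no epoch, or this set is empty, let $I_i=[0,1]$.

> **Algorithm 1 (Optimistic rotation).** Input: $q,K,T$.
>
> Start a new *segment* at time 1, at every launch, and after any customer who brings a product's epoch count to a power of two or to its quota. In each segment:
>
> 1. Choose an offering $\mathbf S$ and valuations $\tilde v_i\in I_i$ to maximize $R(\mathbf S;\tilde{\mathbf v})$, subject to $p_0(\mathbf S;\tilde{\mathbf v})\ge q$.
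> 2. Let $H$ be the set of pending products outside $\mathbf S$.
> 3. If $H$ is nonempty, run the rotation from position 1. Otherwise offer $\mathbf S=\mathbf S^{[W]}$, with the pointer resting at $W$.

There are at most $J=1+K(3+\log_2T)$ segments. Every pending product is in every offering, so each customer ends one of its epochs with probability at least $\prod_i(1+v_i)^{-1}$.

Let $\mathcal G$ be the event that (5.2) holds with $\beta=12\Lambda/n$ for all $i$ and all $n\le T$. A union bound gives $P(\mathcal G^c)\le1/(2KT)$.

**Lemma 5.2.** *If $\tilde{\mathbf v}^t$ is the vector in use at time $t$, then*
$$\mathcal E:=E\sum_t\sum_ie_i(\mathbf S^t)|\tilde v_i^t-v_i|=O\big(\sqrt{KT\Lambda}+K\Lambda^2\big).$$

*Proof.* The left side is the expected sum of $|\tilde v_i^t-v_i|$ over all ends of epochs. The event $\mathcal G^c$ contributes at most $1/2$, and first epochs contribute at most $K$.

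During epoch $l\ge2$ of product $i$, its interval uses $n\ge l/2$ epochs. On $\mathcal G$, the error is therefore at most $2\sqrt{24\Lambda v_i/l}+144\Lambda/l$. Sum over $l\le N_i$. Then apply Jensen's inequality and Cauchy–Schwarz, using $\sum_iv_iE[N_i]\le T$ from (3.2). ∎

## 6 Regret analysis with the minimum learning criterion

### 6.1 Lower bound

**Theorem 6.1.** *Take the existing products and the number $\rho$ from Theorem 4.5. In both settings below, the instance has floor $q$ and $R^*=R(\mathbf S^\circ)$. The bounds hold for every policy, including one that knows all valuations.*

1. *If the new products satisfy $r_m\le\rho$ and $\prod_m(1+v_m)^{-1}\ge1-\sigma$, then for any launch dates,*
$$\mathrm{Reg}\ge\sum_mE[N_m]\,v_m(\rho-r_m).$$
2. *Suppose $n$ new products of profit 0 and valuation $u$ are launched one after another, where $u/(1+u)=\sigma$. If each completes at least $M$ epochs in expectation before the next launch or the end of the horizon, then $\mathrm{Reg}\ge nMu\rho$.*

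*Proof.* In the first setting, (4.3) shows that $\mathbf S^\circ$ is always optimal. Sum (4.3) over customers and use (3.2).

In the second setting, fix $m$. Deleting the other new products from an offering lowers neither its profit nor $p_m$. Thus (4.3) with $H=\{m\}$ gives $R(\mathbf S^\circ)-R(\mathbf S)\ge\rho\,p_m(\mathbf S)$. At each time, apply this to the most recently launched product, and sum. ∎

### 6.2 Upper bound

**Theorem 6.2.** *On every instance with floor $q$, Algorithm 1 satisfies*
$$\mathrm{Reg}\le C\sqrt{KT\log(2KT)}+CK\log^2(2KT)+\sum_{m\text{ new}}E[M_m]\,v_m\Big(\frac{R^*}{\Gamma(q,\sigma_m)}-r_m\Big)_+,$$
*where $C$ is an absolute constant.*

*Proof.* Let $k_t$ be the pointer's position and $H_t$ the set $H$ at time $t$. Let $\xi_t$ indicate that the pointer advances, and let $\gamma_t$ indicate that a cycle is completed. Given the past, $\xi_t$ has mean $g_{k_t}$.

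If $y_1,\dots,y_W\in[-1,1]$ are fixed during a segment and $y_{W+1}=0$, telescoping over that segment gives
$$\sum_t\xi_t(y_{k_t}-y_{k_t+1})\le y_1\sum_t\gamma_t+2. \tag{6.1}$$

*Step 1: each cycle costs one customer.* Combine Lemma 4.2 with (6.1) for $y_j=\tilde\theta_j$:
$$E\sum_t\big(\tilde\theta_1^t-R(\mathbf S^t)\big)\le E\sum_t\Big(\tilde\theta_1^t\gamma_t-\sum_{m\in H_t}r_mp_m(\mathbf S^t)\Big)+2J+\mathcal E.$$
On $\mathcal G$, the true valuations and an optimal offering with $p_0\ge q$ are feasible in line 1 of the algorithm. So $\tilde\theta_1^t\ge R_t^*$, and hence $R_t^*-\tilde\theta_1^t(1-\gamma_t)\le R^*\gamma_t$. Since $TP(\mathcal G^c)\le1$,
$$\mathrm{Reg}\le E\sum_t\Big(R^*\gamma_t-\sum_{m\in H_t}r_mp_m(\mathbf S^t)\Big)+2J+\mathcal E+1. \tag{6.2}$$

*Step 2: counting cycles.* Let $q_t'$ be the true no-purchase probability of the offering $\mathbf S$ chosen in line 1. A cycle can be completed only in a segment where $S_2,\dots,S_W,H$ are nonempty. In such a segment, give each advance from position $k$ a weight equal to the $k$th summand in (4.2).

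Every completed cycle has total weight at least 1. Taking conditional expectations, and using $v(H_t)\ge v_m$ for $m\in H_t$, gives
$$E\sum_t\gamma_t\le E\sum_t\Big(\sum_{m\in H_t}\frac{p_m(\mathbf S^t)}{\Gamma(q,\sigma_m)}+(q-q_t')_+\Big). \tag{6.3}$$

*Step 3: violations of the floor.* In this step only, set all profits to 1 and put $\delta_j=\tilde\theta_j-\theta_j$. Then $\delta_1=q_t'-p_0(\mathbf S;\tilde{\mathbf v})$, so $(q-q_t')_+\le|\delta_1|$.

Subtract Lemma 4.2 for $\mathbf v$ from Lemma 4.2 for $\tilde{\mathbf v}$. This gives
$$\big|\delta_1-g_{k_t}(\delta_{k_t}-\delta_{k_t+1})\big|\le\sum_ie_i(\mathbf S^t)|\tilde v_i^t-v_i|.$$
Applying (6.1) with $y_j=\operatorname{sgn}(\delta_1)\delta_j$ yields
$$E\sum_t|\delta_1^t|\le E\sum_t|\delta_1^t|\gamma_t+2J+\mathcal E.$$
The number $\delta_1$ is constant within a segment, and a cycle takes at least two customers. So the first term on the right is at most half the left side. Therefore
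$$E\sum_t(q-q_t')_+\le4J+2\mathcal E. \tag{6.4}$$

*Step 4: conclusion.* Product $m$ completes at most $M_m$ epochs while it is in $H_t$. Hence
$$E\sum_t1\{m\in H_t\}p_m(\mathbf S^t)\le v_mE[M_m].$$
Insert this, (6.3) and (6.4) into (6.2). The regret is at most the last term of the theorem plus $6J+3\mathcal E+1$. Lemma 5.2 completes the proof. ∎

To see that the two theorems meet, take the second setting of Theorem 6.1 with a fixed number $n$ of evenly spaced launches. Let $M\to\infty$ and $T=\lceil M^{3/2}\rceil$. Algorithm 1 meets each quota before the next launch with probability tending to one, and its regret is at most
$$(1+o(1))\,nMuR^*/\Gamma.$$
In the exact ranges of Theorem 4.5, every policy that meets the quotas in this sense has regret at least $(1-\eta-o(1))\,nMuR^*/\Gamma$.

### 6.3 The criterion stated in terms of accuracy

Cao and Sun derive their quota from an accuracy requirement. Call a policy *$(\epsilon,\alpha)$-accurate* for $m$ if it reports $\hat v_m$ with $P(|\hat v_m-v_m|>\epsilon)\le\alpha$, whatever the value of $v_m$. A different estimator cannot avoid the lower bound.

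**Proposition 6.3.** *Let $\epsilon\le1/12$, $\alpha\le1/4$ and $B_m=(v_m+\epsilon)\epsilon^{-2}\log(1/\alpha)$. Every $(\epsilon,\alpha)$-accurate policy has $E[N_m]\ge B_m/60$. Conversely, there is a quota with $E[M_m]=O(B_m)$ whose completion gives this accuracy.*

*Proof.* We use the standard change of measure (see Kaufmann, Cappé and Garivier, 2016). Write $v=v_m$. Let $v'=v+3\epsilon$ if this is at most 1, and $v'=v-3\epsilon\ge1/2$ otherwise. If $m\in S_k$, the relative entropy of one customer's choice is
$$e_mv\log\frac v{v'}+Q_{k-1}\log\Big(1+\frac{v'-v}{1+v(S_k)}\Big)\le e_m\frac{(v-v')^2}{v'}\le e_m\frac{20\epsilon^2}{v+\epsilon}.$$
An accurate policy distinguishes $v$ from $v'$ with both error probabilities at most $\alpha$. By the chain rule and data processing,
$$\frac{20\epsilon^2}{v+\epsilon}E[N_m]\ge(1-2\alpha)\log\frac{1-\alpha}\alpha\ge\frac13\log\frac1\alpha.$$

For the converse, use two-stage sampling in the manner of Stein (1945). Put $c=12\log(4/\alpha)$, and let $\bar v$ be the mean of the first $\lceil c/\epsilon\rceil$ epochs. By (5.2), $v+\epsilon\le2\bar v+4\epsilon$ with probability at least $1-\alpha/2$. Report the mean of the next $\lceil c(2\bar v+4\epsilon)/\epsilon^2\rceil$ epochs. Accuracy follows from (5.1), and the bound on the expected quota follows from $E\bar v=v$. ∎

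Thus, in the range of Theorem 4.5 and with time to complete the quota, the worst-case cost of learning one zero-profit product to this accuracy is
$$\Theta\Big(\frac{R^*}{\Gamma(q,\sigma_m)}\cdot\frac{v_m(v_m+\epsilon)}{\epsilon^2}\log\frac1\alpha\Big),$$
apart from the first two terms of Theorem 6.2. The implied constants are absolute.

## 7 Numerical illustration

Suppose the optimal offering sells to at most 10% of customers and the new product has valuation $0.25$. With two, three and five tiers, $\Gamma$ equals $2.8$, $8.2$ and $29.8$. All three values lie in the exact range. In the worst case, a sale of the new product therefore displaces about $36\%$, $12\%$ and $3.4\%$ of $R^*$, respectively.

For a small hard catalog, take $W=2$, $q=\sigma=1/2$ and $P_1=P_2=1/4$. Before rescaling, the construction gives $(r_1,v_1)=(5,1/3)$ and $(r_2,v_2)=(3,1/2)$. Add a new product with $(r_m,v_m)=(1,1)$. The offerings
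$$(\{1\},\{2\}),\qquad(\{1,2\},\{m\}),\qquad(\{1\},\{2,m\})$$
all earn exactly 2, so merging and appending are equally costly.

## 8 Conclusion

Without repeated products, and for a fixed floor and valuation, tiers reduce the worst-case profit displaced by a new product quadratically in their number, and no faster. Rotation achieves this reduction without knowing which merge is best.

Three questions remain. For $W\ge3$ and $\Gamma<W$, a factor of two separates the bounds, and when $q<1/2$ and $\Gamma<W$ our construction may need valuations above one. Algorithm 1 takes the floor $q$ as input, and it would be useful to adapt to it. Finally, line 1 of the algorithm contains an NP-hard problem, so Theorem 6.2 bounds regret but not running time.
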